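\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Assumptions}{Assumptions}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\UU}{\mathbb U}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Mc}{\mathcal M_2}
\newcommand{\Wc}{\mathcal W_2}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Kc}{\mathcal K}
\newcommand{\one}{\mathbf 1}

\title{Mean-Field Backward-Forward SDEs with Jumps: Existence under Coercivity without Monotonicity in the Law,\\ and a Storage Problem}
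\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we solve fully coupled mean-field forward-backward SDEs with jumps, on any time interval, without monotonicity or Lipschitz continuity in the law. The coefficients are Lipschitz and monotone in the state for each frozen law, continuous with linear growth in the law, and coercive. They also satisfy either a pointwise domination condition or a compactness condition, and the non-monotone interaction enters the noise coefficients only through the law of $(X,Y)$. A counterexample shows that this last restriction cannot be removed. For strongly monotone systems, we find the optimal bound on the interaction among those that do not involve the Lipschitz constant in the state. We then treat a storage game with non-monotone tariffs.
\end{abstract}

\section{Introduction}

\paragraph{Forward-backward SDEs with jumps}
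This paper deals with the existence of solutions of fully coupled forward-backward SDEs (FBSDEs in short) of mean-field type with jumps. Antonelli \cite{An} solved coupled equations on a short time interval and showed that Lipschitz continuity is not enough on a long one. Hu and Peng \cite{HP} reached arbitrary horizons with a monotonicity condition, which Hamad\`ene \cite{Ha} and Peng and Wu \cite{PW} later weakened. Wu \cite{Wu} added a Poisson random measure. In all these works the forward equation may be degenerate.

\paragraph{Mean-field forward-backward SDEs}
There are three main approaches to coefficients that depend on the law of the solution.

The first assumes monotonicity for each frozen law, together with small Lipschitz constants in the law. It was followed by Chen, Djehiche and Hamad\`ene \cite{CDH} for Brownian noise. Manai, Matoussi and Salhi \cite{MMS} extended it to jumps, and their existence theorems are our starting point. Their restrictions on the constants are imposed in the course of the proofs.

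The second assumes monotonicity in the state and the law together. We refer to Bensoussan, Yam and Zhang \cite{BYZ}, to \cite{ARY,RSZ,TY} for variants adapted to control problems, and to Li and Min \cite{LM} for jumps. Recently, Feng and Garry \cite{FG} proved well-posedness with infinite jump activity and Lipschitz dependence on the law of the whole solution $(X,Y,Z,K)$. They require a monotonicity inequality, in expectation, for all pairs of random variables.

The third gives up uniqueness and uses compactness. In this way Carmona and Delarue solved Brownian systems with a non-degenerate volatility that does not depend on $Z$ \cite{CD1}. They also solved the system of a convex mean field game with constant volatility, under a weak mean-reverting condition \cite{CD2}. Lacker \cite{La} treated more general games through relaxed controls. These arguments rely on ellipticity or on an underlying optimization problem, and the system of \cite{MMS} has neither.

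\paragraph{Contributions}
We keep the Lipschitz and monotonicity conditions for each frozen law. In the law we assume only continuity and linear growth. We work in either of two settings:
\begin{itemize}
\item In \textbf{(P)}, the coefficients are random functions of the state and of the law of $(X,Y)$, as in \cite{MMS}. The jump coefficient satisfies a domination condition weaker than the bound assumed there. If the drift and the driver are deterministic, they may depend on the law of $(X,Y,Z,K)$.
\item In \textbf{(C)}, the coefficients may also contain monotone interactions, such as those of \cite{FG} or conditional expectations. The non-monotone interaction satisfies a compactness condition.
\end{itemize}

Our main result, Theorem \ref{main}, gives a solution in both settings as soon as the system is \emph{coercive}. This means that the monotonicity inequality of the second approach is needed only for the pairs $(U,0)$, and only up to lower order terms. In particular, interactions of sublinear growth are allowed whatever their size (Corollary \ref{sub}). For asymptotically linear systems, coercivity can be dropped for all interaction strengths outside a discrete set (Theorem \ref{fred}).

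We then examine the optimality of the assumptions. For strongly monotone systems, Theorem \ref{sharp} gives the best bound on the interaction that does not involve the Lipschitz constant in the state. It improves the bound of \cite{CDH}, and beyond it both existence and uniqueness can fail. Proposition \ref{counter} shows that a bounded Lipschitz dependence of the volatility on the law of $Z$ can destroy existence. We do not cover the variants of monotonicity in \cite{ARY,RSZ,TY}.

The main difficulty is to find compactness, since there is no smoothing and the law of $(Z_t,K_t)$ has no regularity in $t$. It is dealt with in Lemmas \ref{compact} and \ref{ui}. Several ideas are borrowed. Freezing the law and using a topological fixed point theorem comes from \cite{CD1,CD2}. The combination of monotonicity, compactness and coercivity is that of Leray and Lions \cite{LL} for elliptic equations. The duality estimate and the continuation argument are those of \cite{HP,PW}. Lemma \ref{compact} uses the corrector of Bogolyubov's averaging method, and Lemma \ref{ui} is a stopping argument in the spirit of the Garsia--Neveu lemma.

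Section \ref{s2} fixes the notation and Section \ref{s3} contains the results on the system. Section \ref{s4} applies them to the storage model of \cite{ABM,MMS}. The Appendix constructs the solution for a frozen law.

\section{Framework: Notations and setting}\label{s2}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion. Let $\pi$ be an independent Poisson random measure on $[0,T]\times E$ with intensity $dt\,\lambda(de)$, where $E$ is a standard Borel space and $\lambda$ is $\sigma$-finite, and let $\tilde\pi$ be the compensated measure. The filtration $(\Fc_t)$ is the usual augmentation of the one generated by $W$, $\pi$ and an independent, countably generated initial $\sigma$-field.

Put $\mathbb K=\R^d\times L^2(\lambda)$. For a predictable process $V=(Z,K)$ with values in $\mathbb K^m$ we write
\[
\int_0^tV_s\,dM_s=\int_0^tZ_s\,dW_s+\int_0^t\!\!\int_EK_s(e)\,\tilde\pi(ds,de).
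\]
Every square integrable martingale starting from $0$ has this form \cite{TL}. We use the following notation.
\begin{itemize}
\item $\UU=\R^n\times\R^m\times\mathbb K^m$, with elements $u=(x,y,v)$ and $v=(z,w)$.
\item $L^2$ is the separable space of square integrable $\Fc_T$-measurable variables with values in the relevant Hilbert space. Its norm is $\|\cdot\|$.
\item $\Hc$ is the space of predictable processes with $\|\phi\|_\Hc^2=\int_0^T\|\phi_t\|^2dt<\infty$. An adapted element of $L^2(0,T;L^2)$ is identified with its predictable version. Left limits are therefore understood in stochastic integrals.
\item $\Mc$ is the space of probability measures with $|\nu|_2^2=\int|u|^2d\nu<\infty$, with the Wasserstein distance $\Wc$. The law of $U$ is $\P_U$, so that $\Wc(\P_U,\P_{U'})\le\|U-U'\|$. The $(x,y)$-marginal of $\nu\in\Mc(\UU)$ is $\nu^\circ$.
\item $\BB$ is the Banach space of all $U=(\Theta,V)$ such that $\Theta=(X,Y):[0,T]\to L^2$ is continuous and adapted, $V\in\Hc$, and
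\[
\|U\|_\BB=\sup_t\|\Theta_t\|+\operatorname{var}_2(\Theta)+\|V\|_\Hc<\infty .
\]
Here $\operatorname{var}_2(\Theta)^2$ is the supremum of $\sum_i\|\Theta_{t_{i+1}}-\Theta_{t_i}\|^2$ over the partitions of $[0,T]$.
\end{itemize}

We call $U=(X,Y,V)$ an \emph{It\^o triple with characteristic} $f=(f^h,f^b,f^\Sigma)\in\Hc$ if $\Theta_0\in L^2$ is $\Fc_0$-measurable, $V\in\Hc$, and
\[
dX_t=f^b_t\,dt+f^\Sigma_t\,dM_t,\qquad dY_t=-f^h_t\,dt+V_t\,dM_t .
\]
With $\Theta^*=\sup_t|\Theta_t|$, the isometry and Doob's inequality give
\begin{equation}\label{doob}
\|U\|_\BB+\|\Theta^*\|\le C\big(\|\Theta_0\|+\|f\|_\Hc+\|V\|_\Hc\big).
\end{equation}
By the BDG inequality, the stochastic integrals in It\^o's formula for a quadratic function of $\Theta$ are then true martingales.

Only the isometry, the representation property, the compensation formula and separability are used below. When the representation property holds and $L^2$ is separable, the proofs therefore apply also to a compensator $\zeta_t(e)\lambda(de)dt$ with bounded predictable $\zeta$, as in \cite{MMS}. It suffices to multiply the jump integrands by $\sqrt\zeta$ in all norms and scalar products.

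\section{The system of mean-field FBSDEs with jumps}\label{s3}

Given an $\Fc_0$-measurable $\xi\in L^2$, we look for an It\^o triple $U=(X,Y,V)$ such that
\[
\textbf{(S)}\quad
\begin{cases}
\displaystyle X_t=\xi+\int_0^tb(s,U_s,\P_{U_s})\,ds+\int_0^t\Sigma(s,U_s,\P_{U_s})\,dM_s,\\[2mm]
\displaystyle Y_t=g(X_T,\P_{X_T})+\int_t^Th(s,U_s,\P_{U_s})\,ds-\int_t^TV_s\,dM_s .
\end{cases}
\]
Here $\Sigma=(\sigma,\beta)$ gathers the volatility and the jump coefficient. We set $F=(h,b,\Sigma)$ and let the coefficients act on random variables, as in \cite{ARY}:
\[
F:[0,T]\times L^2(\UU)\times\Mc(\UU)\to L^2(\R^m\times\R^n\times\mathbb K^n),\qquad g:L^2(\R^n)\times\Mc(\R^n)\to L^2(\R^m).
\]
They are called \emph{pointwise} if $F(t,U,\nu)(\omega)=F(t,\omega,U(\omega),\nu)$ for a function that is predictable in $(t,\omega)$ and continuous in $(u,\nu)$, and similarly for $g$.

\begin{Assumptions}\label{A}
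There are $L>0$, $\rho\in L^2(0,T;\R_+)$ and $\rho_0\ge0$ such that:
\begin{itemize}
\item[1-] $F$ is Borel in $t$, and $F(t,U,\nu)$ is $\Fc_t$-measurable when $U$ is. Both $F$ and $g$ are continuous in the measure.
\item[2-] $\|F(t,U,\nu)-F(t,U',\nu)\|\le L\|U-U'\|$ and $\|g(X,\mu)-g(X',\mu)\|\le L\|X-X'\|$.
\item[3-] $\|F(t,0,\nu)\|\le\rho(t)+L|\nu|_2$ and $\|g(0,\mu)\|\le\rho_0+L|\mu|_2$.
\end{itemize}
\end{Assumptions}

Fix a matrix $G\in\R^{m\times n}$, which is the identity in \cite{MMS}, and define
\[
\langle f,u\rangle_G=Gf^b\cdot y+Gf^\Sigma\cdot v-f^h\cdot Gx,\qquad \Qc(u)=\varepsilon|x|^2+q_0(|y|^2+|v|^2).
\]
Monotonicity for a frozen law means that, for all values of the arguments,
\begin{equation}\label{mono}
\begin{aligned}
\E\langle F(t,U,\nu)-F(t,U',\nu),U-U'\rangle_G&\le\E\Qc(U-U'),\\
\E\big[(g(X,\mu)-g(X',\mu))\cdot G(X-X')\big]&\ge q_1\|X-X'\|^2 .
\end{aligned}
\end{equation}
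Put $c=2+8L^2$ and $\kappa=2ce^{cT}$. We consider two choices of the constants, with $\varepsilon\ge0$:
\begin{itemize}
\item[\textbf{(H1)}] \eqref{mono} holds with $q_0=\varepsilon$ and $q_1=k'$, where $k'>\kappa\varepsilon$;
\item[\textbf{(H2)}] \eqref{mono} holds with $q_0=-k$ and $q_1=-\varepsilon$, where $k>\kappa\varepsilon$.
\end{itemize}
The conditions of the same names in \cite{MMS}, read with the signs used in its proofs, imply these with $\varepsilon=0$. When $\varepsilon=0$ there is no restriction on $L$ or $T$.

The coercivity condition is the following, where $\rho$ and $\rho_0$ may be enlarged.
\begin{itemize}
\item[\textbf{(E)}] For all $t$, $U$ and $X$,
\begin{align*}
\E\langle F(t,U,\P_U),U\rangle_G&\le\E\Qc(U)+\rho(t)\big(\|U\|+\rho(t)\big),\\
\E[g(X,\P_X)\cdot GX]&\ge q_1\|X\|^2-\rho_0(\|X\|+\rho_0).
\end{align*}
\end{itemize}

Finally, here are the two settings. \emph{In both, $\Sigma$ depends on $\nu$ only through $\nu^\circ$.}
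\begin{itemize}
\item[\textbf{(P)}] The coefficients are pointwise. The inequalities of Assumptions \ref{A} and \eqref{mono} hold for each $\omega$, without expectations, with a process $\rho\in\Hc$ and a variable $\rho_0\in L^2$. The pair $(h,b)$ is deterministic, or depends on $\nu$ only through $\nu^\circ$. For some $\psi\in L^2(\lambda)$,
\[
|\beta(t,u,\nu)(e)|\le\psi(e)\big(1+|(x,y)|+|\nu^\circ|_2\big)+L|w(e)|\quad\text{for $\lambda$-a.e. }e .
\]
\item[\textbf{(C)}] For all $R$, $t$, $U$ and $X$:
\begin{itemize}
\item[(i)] the sets $\{(h,b)(t,U,\nu):|\nu|_2\le R\}$ and $\{g(X,\mu):|\mu|_2\le R\}$ are relatively compact in $L^2$;
\item[(ii)] $\Sigma(t,U,\cdot)$ is uniformly continuous on $\{|\nu|_2\le R\}$, and $\{\Sigma(\cdot,U,\nu):|\nu|_2\le R\}$ is relatively compact in $L^2(0,T;L^2)$.
\end{itemize}
\end{itemize}

\begin{Remark}\label{auto}
The bound on $\beta$ in \textbf{(P)} follows from the assumption $|\beta|\le C(1\wedge|e|)$ of \cite{MMS}. Condition \textbf{(C)}(i) is automatic for deterministic pointwise $h,b,g$. Indeed, for $|\nu|_2\le R$ these are equi-Lipschitz functions on a separable space, bounded at $0$, with finite-dimensional values. Every sequence of them has a pointwise convergent subsequence, and dominated convergence applies.
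\end{Remark}

\subsection{Existence and uniqueness for a frozen law}

We start with an a priori estimate. The parameter $s$ and the random initial time are needed only in Lemma \ref{ui}. Elsewhere we take $s=0$, and \eqref{e3} then holds as soon as $r_0\ge(1+|G|)\|X_0\|$.

\begin{Lemma}\label{est}
Let the constants be as in \textbf{(H1)} or \textbf{(H2)}, and let $U$ be an It\^o triple with characteristic $f$. Suppose that, for some $r\in L^2(0,T;\R_+)$, $r_0\ge0$ and $0\le s\le\|Y_0\|+r_0$, and for a.e.\ $t$,
\begin{align}
\|f_t\|&\le2L\|U_t\|+r(t),&\E\langle f_t,U_t\rangle_G&\le\E\Qc(U_t)+r(t)(\|U_t\|+r(t)),\label{e1}\\
\|Y_T\|&\le2L\|X_T\|+r_0,&\E[Y_T\cdot GX_T]&\ge q_1\|X_T\|^2-r_0(\|X_T\|+r_0),\label{e2}\\
\|X_0\|&\le Ls+r_0,&\E[Y_0\cdot GX_0]&\le q_0s^2+r_0(\|Y_0\|+r_0).\label{e3}
\end{align}
Then $\|U\|_\BB^2+\|\Theta^*\|^2\le CD$, where $D=r_0^2+\int_0^Tr^2dt$ and $C$ depends only on $T,L,G,\varepsilon,q_0,q_1$.

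The bound on $\Theta^*$ also holds after a stopping time $\tau$. In this version $(U_t,f_t)$ is multiplied by $\one_{\tau<t}$, and $\Theta_0,\Theta_T,\Theta^*$ are replaced by $\Theta_\tau,\Theta_T,\sup_{[\tau,T]}|\Theta|$, each multiplied by $\one_{\tau\le T}$.
\end{Lemma}

\begin{proof}
Apply It\^o's formula to $e^{ct}|\Theta_t|^2$ and use
\[
2\|\Theta_t\|\|f_t\|\le(1+8L^2)\|\Theta_t\|^2+\tfrac12\|U_t\|^2+r(t)^2 .
\]
This gives $\|\Theta_0\|^2+\frac12\|U\|_\Hc^2\le e^{cT}(\|\Theta_T\|^2+D)$. Since $\|\Theta_T\|^2\le c\|X_T\|^2+2r_0^2$, we obtain
\begin{equation}\label{back}
2\|\Theta_0\|^2+\|U\|_\Hc^2\le\kappa\|X_T\|^2+CD .
\end{equation}
Next apply It\^o's formula to $e^{-ct}|X_t|^2$. We have $\|X_0\|^2\le2L^2s^2+2r_0^2$ and
\[
2\E[X_t\cdot f_t^b]+\|f_t^\Sigma\|^2\le\|X_t\|^2+8L^2\|U_t\|^2+2r(t)^2 .
\]
Hence
\begin{equation}\label{forw}
\|X_T\|^2+\|X\|_\Hc^2\le\kappa\big(s^2+\|(Y,V)\|_\Hc^2\big)+CD .
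\end{equation}
Finally, $\E[Y_T\cdot GX_T]-\E[Y_0\cdot GX_0]=\int_0^T\E\langle f_t,U_t\rangle_Gdt$. With $N^2=\|\Theta_0\|^2+\|X_T\|^2+\|U\|_\Hc^2$, this yields
\[
q_1\|X_T\|^2-\varepsilon\|X\|_\Hc^2-q_0\big(s^2+\|(Y,V)\|_\Hc^2\big)\le C(\sqrt DN+D).
\]
Under \textbf{(H1)}, the left side is at least $(k'-\kappa\varepsilon)\|X_T\|^2-CD$, by \eqref{back} and $s^2\le2\|Y_0\|^2+2r_0^2$. Under \textbf{(H2)}, it is at least $(k/\kappa-\varepsilon)\|X_T\|^2-CD$, by \eqref{forw}. In both cases \eqref{back} gives $N^2\le C(\sqrt DN+D)$, so $N^2\le CD$. We conclude with \eqref{doob}.

For the second statement, apply the three It\^o formulas and Doob's inequality between $\tau$ and $T$, on the event $\{\tau\le T\}\in\Fc_\tau$. The inequalities are unchanged.
\end{proof}

Let $\Cc$ be the set of pairs $(F,g)$ \emph{with no measure argument} that satisfy Assumptions \ref{A} and \eqref{mono}. The constants $L,\varepsilon,q_0,q_1$ are fixed as in \textbf{(H1)} or \textbf{(H2)}, while $\rho,\rho_0$ are arbitrary. This set is convex, and it is stable under the addition of sources in $\Hc\times L^2$.

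\begin{Proposition}\label{frozen}
For $(F,g)\in\Cc$, the system \textbf{(S)} has a unique solution $U$. For every It\^o triple $U'$ with characteristic $f'$,
\begin{equation}\label{stab}
\|U-U'\|_\BB\le C\big(\|\xi-X'_0\|+\|F(\cdot,U')-f'\|_\Hc+\|g(X'_T)-Y'_T\|\big),
\end{equation}
where $C$ is the same for all pairs in $\Cc$.
\end{Proposition}

\begin{proof}
Apply Lemma \ref{est} to $U-U'$ with $s=0$, $r(t)=(1+|G|)\|F(t,U'_t)-f'_t\|$ and $r_0=(1+|G|)(\|\xi-X_0'\|+\|g(X_T')-Y_T'\|)$. This gives \eqref{stab}, hence uniqueness. Existence is proved in the Appendix.
\end{proof}

An element of $\Cc$ may depend on the law through its argument $U$. For instance, the coefficients of \cite{FG}, viewed as functions of $U$, belong to such a class. The measure argument $\nu$ is reserved for the part of the interaction that is not monotone.

\subsection{Existence under \textbf{(E)}}

For $U\in\BB$, the pair $\big(F(t,\cdot,\P_{U_t}),g(\cdot,\P_{X_T})\big)$ belongs to $\Cc$. We denote its solution by $\Gamma(U)$. The solutions of \textbf{(S)} are the fixed points of $\Gamma$.

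\begin{Lemma}\label{compact}
Suppose that Assumptions \ref{A}, one of \textbf{(H1)}, \textbf{(H2)}, and \textbf{(C)} hold. Then $\Gamma:\BB\to\BB$ is continuous and maps bounded sets to relatively compact sets.
\end{Lemma}

\begin{proof}
Let $U^j\to U$ and $\bar U=\Gamma(U)$. Then $\P_{U^j_t}\to\P_{U_t}$ in $dt$-measure, and the functions $t\mapsto\|U_t^j\|^2$ are uniformly integrable. By Vitali's theorem, $F(\cdot,\bar U,\P_{U^j})\to F(\cdot,\bar U,\P_U)$ in $\Hc$. The terminal values converge as well, so \eqref{stab} gives continuity.

Now let $\|U^j\|_\BB\le R$. Put $\nu^j_t=\P_{U_t^j}$, $F^j(t,\cdot)=F(t,\cdot,\nu_t^j)$ and $g^j=g(\cdot,\P_{X^j_T})$.

\smallskip\noindent\textbf{Step 1.} \emph{For fixed $U\in L^2$, the sequence $\Sigma^j(\cdot,U)$ is relatively compact in $L^2(0,T;L^2)$.}
We regard $\Sigma$ as a function of $\nu^\circ$. Let $\varpi(t,\delta)$ be the supremum of $\|\Sigma(t,U,\nu)-\Sigma(t,U,\nu')\|$ over $\nu,\nu'\in\Mc(\R^{n+m})$ with $|\nu|_2,|\nu'|_2\le R$ and $\Wc(\nu,\nu')<\delta$. It is measurable in $t$ by separability. It is at most $\bar\rho(t)=2(\rho(t)+L\|U\|+LR)$, and it tends to $0$ with $\delta$.

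Cut $[0,T]$ into $N$ equal intervals $[t_i,t_{i+1})$, and on each of them replace $\P_{\Theta^j_t}$ by $\P_{\Theta^j_{t_i}}$. Since $\operatorname{var}_2(\Theta^j)\le R$, at most $R^2/\delta^2$ intervals contain a time $t$ with $\|\Theta^j_t-\Theta^j_{t_i}\|\ge\delta$. The squared error made on $\Sigma^j(\cdot,U)$ is therefore at most
\[
\int_0^T\varpi(t,\delta)^2dt+\sup\Big\{\int_J\bar\rho^2dt:\ |J|\le\frac{TR^2}{N\delta^2}\Big\}.
\]
This is small, uniformly in $j$, if we choose first $\delta$ and then $N$. For fixed $N$, the approximations form a relatively compact set by \textbf{(C)}(ii). So the sequence is totally bounded.

\smallskip\noindent\textbf{Step 2.} \emph{The limit system.}
Let $\mathcal D$ be a countable dense subset of $L^2(\UU)$ containing $0$. Pass to a subsequence such that, for each $U\in\mathcal D$, the sequence $F^j(\cdot,U)$ converges weakly in $L^2(0,T;L^2)$ and its $\Sigma$-component converges strongly. By \textbf{(C)}(i) and the common Lipschitz constant, we may also assume that $g^j(X)\to\bar g(X)$ for all $X$.

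By Mazur's lemma, there is a convex combination $\hat F^i$ of $\{F^j:j\ge i\}$ which is within $2^{-i}$ of the weak limit at the first $i$ points of $\mathcal D$. For a.e.\ $t$, the sequence $\hat F^i(t,U)$ then converges for all $U\in\mathcal D$, hence for all $U$. Call the limit $\bar F(t,U)$, and set $\bar F=F^1$ at the exceptional times. Adaptedness, the Lipschitz bound and \eqref{mono} pass to convex combinations and to limits. Thus $(\bar F,\bar g)\in\Cc$.

Let $\bar U$ be the solution for this pair. Approximating $t\mapsto\bar U_t$ by $\mathcal D$-valued simple functions, we obtain
\[
\Sigma^j(\cdot,\bar U)\to\bar\Sigma(\cdot,\bar U)\ \text{ in }\Hc,\qquad
\phi^j:=(b^j-\bar b,\ \bar h-h^j)(\cdot,\bar U)\rightharpoonup0\ \text{ in }L^2(0,T;L^2).
\]

\smallskip\noindent\textbf{Step 3.} \emph{The primitives $I^j_t=\int_0^t\phi^j_sds$ satisfy $\sup_t\|I^j_t\|+\operatorname{var}_2(I^j)\to0$.}
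Let $P_N$ be finite rank orthogonal projections of $L^2$ that increase to the identity. For fixed $N$, weak convergence gives $P_NI_t^j\to0$, and equicontinuity makes this uniform in $t$.

Fix $a>0$. By \textbf{(C)}(i), for a.e.\ $t$ the set $\{\phi^j_t:|\nu^j_t|_2\le a\}$ is relatively compact in $L^2$. Hence
\[
e_{N,a}(t)=\sup_j\one_{\{|\nu^j_t|_2\le a\}}\|(1-P_N)\phi^j_t\|\longrightarrow0\qquad(N\to\infty).
\]
This function is dominated by $\rho(t)+La+L\|\bar U_t\|+\|\bar F(t,\bar U_t)\|$. The set $\{t:|\nu^j_t|_2>a\}$ has measure at most $C/a^2$, and $(\phi^j)$ is bounded in $\Hc$. By the Cauchy--Schwarz inequality,
\[
\limsup_j\sup_t\|I_t^j\|\le\int_0^Te_{N,a}(t)\,dt+\frac Ca .
\]
Let $N\to\infty$ and then $a\to\infty$. Finally, $\operatorname{var}_2(I^j)^2\le2\sup_t\|I^j_t\|\int_0^T\|\phi_t^j\|dt\to0$.

\smallskip\noindent\textbf{Step 4.} \emph{Conclusion.}
The It\^o triple $\hat U^j=(\bar\Theta+I^j,\bar V)$ converges to $\bar U$ in $\BB$. It satisfies $\hat X_0^j=\xi$ and has characteristic $(h^j,b^j,\bar\Sigma)(\cdot,\bar U)$. By \eqref{stab} for the pair $(F^j,g^j)$,
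\[
\|\Gamma(U^j)-\hat U^j\|_\BB\le C\Big(\sup_t\|I^j_t\|+\|(\Sigma^j-\bar\Sigma)(\cdot,\bar U)\|_\Hc+\|(g^j-\bar g)(\bar X_T)\|\Big)\to0 .
\]
Thus $\Gamma(U^j)\to\bar U$ along the subsequence.
\end{proof}

Under \textbf{(P)}, the next lemma takes the place of the compactness assumption.

\begin{Lemma}\label{ui}
Fix $\xi$, an integrable variable $\Xi\ge0$ and $\psi\in L^2(\lambda)$. Consider all pointwise pairs in $\Cc$ for which the Lipschitz bound and \eqref{mono} hold for each $\omega$, and
\[
|g(0)|^2+\int_0^T|F(t,0)|^2dt\le\Xi,\qquad|\beta(t,u)(e)|\le\psi(e)(1+|(x,y)|)+L|w(e)| .
\]
The variables $(\Theta^*)^2$ of the corresponding solutions are uniformly integrable.
\end{Lemma}

\begin{proof}
The constants below are uniform over the family. Lemma \ref{est} gives $\|\Theta^*\|\le C$. For $a\ge1$ put
\[
\tau=\inf\{t\le T:|\Theta_t|>a\},\qquad\Omega_a=\{\tau\le T\}=\{\Theta^*>a\}.
\]
We want to apply Lemma \ref{est} after $\tau$, so we must control the jump at $\tau$. Define
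\[
(\zeta,\eta)=(\Delta X_\tau,\Delta Y_\tau)\,\one_{\{0<\tau\le T,\ |\Delta Y_\tau|>2a\}} .
\]
Let $\chi=\psi(e)(1+|\Theta_{\tau-}|)$ if $\pi$ has an atom $(\tau,e)$, and $\chi=0$ otherwise. For $N\ge1$, the compensation formula gives
\begin{equation}\label{chi}
\E\chi^2\le4N^2a^2\P(\Omega_a)+C\int_{\{\psi>N\}}\psi^2d\lambda .
\end{equation}

Let $E_t=\{e:|K_t(e)|>2a\}$. Apply the pointwise form of \eqref{mono} to $u=(\Theta_{t-},Z_t,K_t)$ and $u'=(\Theta_{t-},Z_t,K_t\one_{E\setminus E_t})$. On $E_t$ we have $|\beta(t,u')|\le\psi\,(1+|\Theta_{t-}|)$. Therefore
\[
\int_{E_t}G\beta(t,u)\cdot K_t\,d\lambda\le\int_{E_t}\Big(q_0|K_t|^2+|G|\,\psi\,(1+|\Theta_{t-}|)\,|K_t|\Big)d\lambda .
\]
Integrate over $(0,\tau\wedge T]$, take expectations, and replace $dt\,\lambda(de)$ by $\pi$. An atom $(t,e)$ with $t\le\tau$ and $e\in E_t$ forces $|Y_t|>a$, hence $t=\tau$. We obtain
\begin{equation}\label{jump}
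\E[\eta\cdot G\zeta]\le q_0\|\eta\|^2+|G|\,\|\chi\|\,\|\eta\| .
\end{equation}
On $\Omega_a$, the bound on $\beta$ and the definition of $\tau$ give
\[
|\zeta|\le L|\eta|+\chi,\qquad|X_\tau-\zeta|\le C(a+\chi+|\xi|),\qquad|\eta|\le|Y_\tau|+a .
\]
Moreover $|Y_\tau-\eta|\le a$ where $\zeta\ne0$, and
\[
Y_\tau\cdot GX_\tau=\eta\cdot G\zeta+(Y_\tau-\eta)\cdot G\zeta+Y_\tau\cdot G(X_\tau-\zeta).
\]
Together with \eqref{jump}, this shows that \eqref{e3} holds at time $\tau$ with
\[
s=\|\eta\|,\qquad r_0=C\big\|(a+\chi+|\xi|+\sqrt\Xi)\one_{\Omega_a}\big\| .
\]
The pointwise inequalities with $u'=0$ give \eqref{e1} and \eqref{e2}, with $r(t)=(1+|G|)\|\one_{\tau<t}F(t,0)\|$. Lemma \ref{est} and \eqref{chi} now yield
\begin{equation}\label{tail}
\E[(\Theta^*)^2\one_{\Omega_a}]\le C\Big(N^2a^2\P(\Omega_a)+\int_{\{\psi>N\}}\psi^2d\lambda+\E\big[(|\xi|^2+\Xi)\one_{\Omega_a}\big]\Big).
\end{equation}

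We have $\sum_{j\ge0}4^j\P(\Theta^*>2^j)\le\frac43\|\Theta^*\|^2\le C$. So for each $l\ge1$ there is $j\in[l,2l]$ such that $a=2^j$ satisfies $a^2\P(\Omega_a)\le C/l$. With this choice, \eqref{tail} bounds $\E[(\Theta^*)^2\one_{\Theta^*>4^l}]$ by
\[
C\Big(\frac{N^2}l+\int_{\{\psi>N\}}\psi^2d\lambda+\sup_{\P(A)\le C4^{-l}}\E\big[(|\xi|^2+\Xi)\one_A\big]\Big),
\]
which does not depend on the pair. Let $l\to\infty$ and then $N\to\infty$.
\end{proof}

We use the Leray--Schauder theorem in the following form \cite[\S8]{De}. Let $\mathcal O$ be an open ball of a Banach space, and let $\Gamma$ be a continuous map from $[0,1]\times\overline{\mathcal O}$ into this space, with relatively compact range. Suppose that no $\Gamma(\theta,\cdot)$ has a fixed point on $\partial\mathcal O$, and that $\Gamma(0,\cdot)$ is affine with exactly one fixed point in $\mathcal O$. Then the degree is $\pm1$, and $\Gamma(1,\cdot)$ has a fixed point in $\mathcal O$.

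\begin{Proposition}\label{cont}
Let $(F,g)$ and $(F^0,g^0)$ satisfy Assumptions \ref{A} and one of \textbf{(H1)}, \textbf{(H2)}, with the same constants. Suppose that $(F^0,g^0)$ satisfies \textbf{(C)}, and that either $(F,g)$ satisfies \textbf{(C)} or both pairs satisfy \textbf{(P)}. Let $\Gamma(\theta,\cdot)$ be the map associated with $\theta(F,g)+(1-\theta)(F^0,g^0)$.

If $\Gamma(0,\cdot)$ is affine with exactly one fixed point, and the fixed points of the maps $\Gamma(\theta,\cdot)$, $\theta\in[0,1]$, form a bounded set, then \textbf{(S)} has a solution.
\end{Proposition}

\begin{proof}
Choose $R$ such that all the fixed points lie in $\mathcal O=\{\|U\|_\BB<R\}$. By \eqref{stab}, $\Gamma$ is Lipschitz in $\theta$, uniformly on $\overline{\mathcal O}$. Under \textbf{(C)}, the result thus follows from Lemma \ref{compact} and the Leray--Schauder theorem.

Under \textbf{(P)}, we truncate the measure. Freeze any convex combination of the two pairs at measures satisfying
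\[
\sup_t|\nu_t^\circ|_2\le R,\qquad\int_0^T|\nu_t|_2^2dt\le(1+T)R^2,\qquad|\mu|_2\le R ,
\]
possibly with different measures for the two pairs. The resulting pairs satisfy the hypotheses of Lemma \ref{ui}, with one variable $\Xi$ and with $(1+R)\psi$ in place of $\psi$. By de la Vall\'ee Poussin's criterion, their solutions satisfy
\begin{equation}\label{vp}
\E\Phi(\Theta^*)\le c_\Phi ,
\end{equation}
where $\Phi\ge0$ is continuous and nondecreasing, $\Phi(a)/a^2\to\infty$, and $c_\Phi\ge\Phi(1)$. Define
\[
a(\nu^\circ)=\sup\Big\{a\ge1:\int\Phi(|(x,y)|\wedge a)\,d\nu^\circ-\frac1a\le c_\Phi\Big\}\in[1,\infty].
\]
The function on the left of the inequality is continuous and strictly increasing in $a$, and weakly continuous in $\nu^\circ$. Hence $a(\cdot)$ is weakly continuous. Let $\Pi\nu$ be the image of $\nu$ under the map that projects $(x,y)$ on the ball of radius $a(\nu^\circ)$ and leaves $v$ unchanged. Then:
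\begin{itemize}
\item $\Pi$ is $\Wc$-continuous and does not increase $|\nu|_2$ or $|\nu^\circ|_2$.
\item $\Pi\nu=\nu$ whenever $\int\Phi(|(x,y)|)d\nu^\circ\le c_\Phi$.
\item $(\Pi\nu)^\circ$ is a weakly continuous function of $\nu^\circ$, with values in the set $\{\int\Phi\le c_\Phi+1\}$. This set is $\Wc$-compact, so the function is continuous from the weak topology to $\Wc$.
\end{itemize}
Define $\Pi\mu$ in the same way on $\Mc(\R^n)$.

The pair $(F(t,u,\Pi\nu),g(x,\Pi\mu))$ satisfies Assumptions \ref{A} and \eqref{mono}. It also satisfies \textbf{(C)}. Indeed, the balls of $\Mc(\R^{n+m})$ and $\Mc(\R^n)$ are compact for the bounded Lipschitz distance, which is at most $\Wc$. By dominated convergence, the truncated coefficients that depend only on $\nu^\circ$ or $\mu$ are continuous for this distance on each ball, both in $L^2$ and in $L^2(0,T;L^2)$. They are therefore uniformly continuous there, with compact range. A deterministic $(h,b)$ is covered by Remark \ref{auto}.

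Let $\tilde\Gamma$ be the homotopy from $(F^0,g^0)$ to the truncated pair. A fixed point $U\in\overline{\mathcal O}$ of $\tilde\Gamma(\theta,\cdot)$ satisfies \eqref{vp}, so $\Pi$ leaves its laws unchanged. It is thus a fixed point of $\Gamma(\theta,\cdot)$, and in particular it does not lie on $\partial\mathcal O$. The Leray--Schauder theorem applied to $\tilde\Gamma$ concludes the proof.
\end{proof}

We can now state the main result.

\begin{Theorem}\label{main}
Let $T>0$. Suppose that Assumptions \ref{A} hold, together with \textbf{(H1)} or \textbf{(H2)}, and with \textbf{(P)} or \textbf{(C)}. If \textbf{(E)} holds, then \textbf{(S)} has a solution.
\end{Theorem}

\begin{proof}
Apply Proposition \ref{cont} with $F^0(t,U,\nu)=F(t,U,\delta_0)$ and $g^0(X,\mu)=g(X,\delta_0)$. The map $\Gamma(0,\cdot)$ is constant. A fixed point of $\Gamma(\theta,\cdot)$ has characteristic
\[
f_t=\theta F(t,U_t,\P_{U_t})+(1-\theta)F(t,U_t,\delta_0),
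\]
so that $\|f_t\|\le2L\|U_t\|+\rho(t)$. Use \textbf{(E)} for the first term, and \eqref{mono} with $U'=0$ for the second. This gives \eqref{e1} with $r=(1+|G|)\rho$. In the same way, \eqref{e2} and \eqref{e3} hold with $s=0$ and $r_0=(1+|G|)(\rho_0+\|\xi\|)$. By Lemma \ref{est}, the fixed points are bounded.
\end{proof}

\begin{Corollary}\label{sub}
In Theorem \ref{main}, \textbf{(E)} may be replaced by the following condition. For each $\delta>0$ there are $\rho_\delta\in L^2(0,T)$ and $c_\delta\ge0$ such that
\[
\|F(t,0,\nu)\|\le\rho_\delta(t)+\delta|\nu|_2,\qquad\|g(0,\mu)\|\le c_\delta+\delta|\mu|_2 .
\]
One sufficiently small $\delta$, depending only on $T,L,G,\varepsilon,q_0,q_1$, is enough.
\end{Corollary}

\begin{proof}
Take $U'=0$ and $X'=0$ in \eqref{mono}. Then \textbf{(E)} and \eqref{mono} hold with the constants $\varepsilon+|G|\delta$, $q_0+|G|\delta$ and $q_1-|G|\delta$. For small $\delta$, these are still of the form required in \textbf{(H1)} or \textbf{(H2)}.
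\end{proof}

Thus, for existence, the small Lipschitz constants of \cite{MMS} can be replaced by small growth rates at infinity. For example, with $n=m=d=1$, the system with
\begin{gather*}
b=-a_1(\nu)y+c_1(\nu),\qquad h=a_2(\nu)x+c_2(\nu),\qquad g=x+c_3(\mu),\\
\sigma=-a_3(\nu^\circ)z+c_4(\nu^\circ),\qquad\beta(e)=-a_4(\nu^\circ)w(e)+c_5(\nu^\circ)\psi(e)
\end{gather*}
has a solution on every horizon, for all bounded continuous functions $a_i\ge0$ and $c_i$.

\subsection{Existence for asymptotically linear systems}

In this part $\varepsilon=0$, so $L$ may be enlarged freely. Let $(A_t,A_g)$ be a linear pair in $\Cc$. Let $B_t$ be a bounded predictable process of linear maps on $\R^{n+m}$, and $B_g$ a bounded random matrix. Writing $\mathfrak m$ for the mean of a measure, we define for $\alpha\in\R$
\[
F_\alpha(t,U,\nu)=A_tU+\alpha B_t\,\mathfrak m(\nu^\circ),\qquad g_\alpha(X,\mu)=A_gX+\alpha B_g\,\mathfrak m(\mu).
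\]
Let $\Lambda$ be the set of $\alpha$ for which this system, with $\xi=0$, has a nonzero solution.

\begin{Theorem}\label{fred}
The set $\Lambda$ has no accumulation point in $\R$.
\begin{itemize}
\item[(i)] Let $\alpha\notin\Lambda$, and let $(F,g)$ satisfy Assumptions \ref{A} and the same condition \eqref{mono} as $(A_t,A_g)$. Suppose that $(F,g)$ satisfies \textbf{(C)}, or that $(F,g)$ and $(F_\alpha,g_\alpha)$ satisfy \textbf{(P)}. Suppose also that for each $\delta>0$ there are $\rho_\delta\in L^2(0,T)$ and $c_\delta$ with
\[
\|(F-F_\alpha)(t,U,\P_U)\|\le\rho_\delta(t)+\delta\|U\|,\qquad\|(g-g_\alpha)(X,\P_X)\|\le c_\delta+\delta\|X\| .
\]
Then \textbf{(S)} has a solution.
\item[(ii)] If $\alpha\in\Lambda$, there are $a\in C([0,T];\R^{n+m})$ and $a'\in\R^n$ such that the system with coefficients $(F_\alpha+B_ta(t),\,g_\alpha+B_ga')$ and $\xi=0$ has no solution.
\end{itemize}
\end{Theorem}

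\begin{proof}
The pair $(F_\alpha,g_\alpha)$ satisfies \textbf{(C)}, because the means are finite-dimensional. For $\xi=0$ its map $\Gamma$ is $\alpha\Kc$, where $\Kc$ is linear, and compact by Lemma \ref{compact}. So $\Lambda$ consists of the inverses of the nonzero real eigenvalues of $\Kc$, and it has no accumulation point.

(i) Apply Proposition \ref{cont} with $(F^0,g^0)=(F_\alpha,g_\alpha)$. The operator $1-\alpha\Kc$ is invertible, so the affine map $\Gamma(0,\cdot)$ has exactly one fixed point. If $U=\Gamma(\theta,U)$, then \eqref{stab} gives
\[
\|U\|_\BB\le C\|U-\alpha\Kc U\|_\BB\le C\big(\|\xi\|+\|\rho_\delta\|_{L^2(0,T)}+c_\delta+\delta\|U\|_\BB\big).
\]
Taking $\delta$ small, we see that the fixed points are bounded.

(ii) For $U'\in\BB$, take $a(t)=\E\Theta'_t$ and $a'=\E X'_T$. The system then reads $(1-\alpha\Kc)U=\Kc U'$. If it were always solvable, every $U'=(1-\alpha\Kc)U'+\alpha\Kc U'$ would lie in the range of $1-\alpha\Kc$. By the Fredholm alternative this operator would be injective, which contradicts $\alpha\in\Lambda$.
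\end{proof}

\subsection{Optimality of the assumptions}

Let $n=m$, $G=I$ and $k,k'>0$. We consider pointwise coefficients that satisfy Assumptions \ref{A}, depend on $\nu$ only through $\nu^\circ$, and are strongly monotone:
\begin{equation}\label{strong}
\begin{aligned}
\langle F(t,u,\nu)-F(t,u',\nu),u-u'\rangle_I&\le-k|u-u'|^2,\\
(g(x,\mu)-g(x',\mu))\cdot(x-x')&\ge k'|x-x'|^2 .
\end{aligned}
\end{equation}
Given $C_h,C_b,C_\Sigma,C_g\ge0$, put
\[
C_*=\tfrac12\Big(\sqrt{C_h^2+C_b^2}+\sqrt{C_h^2+C_b^2+C_\Sigma^2}\Big).
\]

\begin{Theorem}\label{sharp}
Let $T>0$.
\begin{itemize}
\item[(i)] Suppose that $C_*\le k$ and $C_g\le k'$, with at least one strict inequality. If each $\varphi\in\{h,b,\Sigma,g\}$ is $C_\varphi$-Lipschitz in the measure, then \textbf{(S)} has a unique solution. If instead \textbf{(P)} holds, $|\varphi(t,0,\nu)|\le\rho(t)+C_\varphi|\nu^\circ|_2$ for $\varphi=h,b,\Sigma$, and $|g(0,\mu)|\le\rho_0+C_g|\mu|_2$, then \textbf{(S)} has a solution.
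\item[(ii)] Suppose that $C_*>k$ or $C_g>k'$. Then, for some $L$ and some $n\le4$, there are two affine systems that satisfy \eqref{strong} and \textbf{(P)} and have these Lipschitz constants in the measure. One has infinitely many solutions and the other has none.
\end{itemize}
\end{Theorem}

\begin{proof}
The Cauchy--Schwarz inequality in $(x,y)$, followed by the computation of the largest eigenvalue of a $2\times2$ matrix, gives
\begin{equation}\label{max}
C_*=\max\big\{(C_hx+C_by+C_\Sigma z)\sqrt{x^2+y^2}:\ x,y,z\ge0,\ x^2+y^2+z^2=1\big\}.
\end{equation}

(i) In the Lipschitz case, \eqref{strong} and \eqref{max} yield
\begin{align*}
\E\langle F(t,U,\P_U)-F(t,U',\P_{U'}),U-U'\rangle_I&\le(C_*-k)\|U-U'\|^2,\\
\E[(g(X,\P_X)-g(X',\P_{X'}))\cdot(X-X')]&\ge(k'-C_g)\|X-X'\|^2 .
\end{align*}
As functions of $U$ and $X$ alone, these coefficients satisfy \textbf{(H1)} if $C_g<k'$ and \textbf{(H2)} if $C_*<k$, with $\varepsilon=0$. Proposition \ref{frozen} applies. In the second case, the same computation with $U'=0$ gives \textbf{(E)} with these constants, and Theorem \ref{main} applies.

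(ii) By Theorem \ref{fred}(ii), it is enough to construct a linear system with $\xi=0$ and a nonzero solution. The added sources will have no jump component, so they preserve \textbf{(P)}.

\smallskip\noindent$\bullet$ \emph{The case $C_g>k'$.} For $\gamma\ge1$ take $n=1$, $b=-k\gamma^2y$, $h=kx$, $\Sigma=-kv$ and
\[
g(x,\mu)=k'x-\big(k'+\gamma^{-1}\coth(k\gamma T)\big)\mathfrak m(\mu).
\]
For large $\gamma$, this $g$ is $C_g$-Lipschitz in $\mu$. A nonzero solution is given by $X_t=-\gamma\sinh(k\gamma t)$, $Y_t=\cosh(k\gamma t)$ and $V=0$.

\smallskip\noindent$\bullet$ \emph{The case $C_*>k$.} We choose the solution first and then fit the coefficients to it. By \eqref{max}, there are $x,y,z>0$ with $x^2+y^2+z^2=1$ and
\[
k_1:=(C_hx+C_by+C_\Sigma z)\sqrt{x^2+y^2}>k .
\]
For small $\delta>0$, let $\chi$ and $\gamma$ be continuous functions, affine on each of $[0,\delta]$, $[\delta,T-\delta]$ and $[T-\delta,T]$. We take $\chi_0=\chi_T=0$, and $\chi=1$ on the middle interval. We take $\gamma_0=0$, $\gamma_T=\delta$, and $\dot\gamma=-2k$ on the two end intervals. Then $\gamma=O(\delta)$, and $\dot\gamma=O(\delta)$ on the middle interval. In $\R^4=\mathbb C^2$, set
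\[
x_t=\gamma_t/y+ix\chi_t,\qquad X_t=(x_t,0),\qquad Y_t=\big(y,\ \delta e^{izW^1_t/\delta}\big).
\]
This defines an It\^o triple $U$ with bounded characteristic $f$. It satisfies $X_0=0$, $K=0$, $|V_t|=z$, $y^2\le|U_t|^2\le1+O(\delta^2)$ and $\langle f_t,U_t\rangle_I=\dot\gamma_t$.

Write $f^\sharp=(-f^h,f^b,f^\Sigma)\in\UU$, so that $\langle f,u\rangle_I=f^\sharp\cdot u$. Let $\ell_t(\nu)$ be the scalar product of $\mathfrak m(\nu^\circ)$ with the unit vector along $((x_t,0),(y,0))$. It is $1$-Lipschitz, and $\ell_t(\P_{U_t})=\sqrt{|x_t|^2+y^2}$. Put
\[
p_t=\big(C_h(i,0),\ C_b(1,0),\ C_\Sigma V_t/z\big),\qquad\eta_t=f_t^\sharp-\ell_t(\P_{U_t})\,p_t .
\]
Then
\[
\eta_t\cdot U_t=\dot\gamma_t-(C_hx\chi_t+C_by+C_\Sigma z)\sqrt{|x_t|^2+y^2}.
\]
This is at most $-2k$ on the end intervals and at most $-k_1+O(\delta)$ on the middle one. For small $\delta$ we thus have $\eta_t\cdot U_t\le-k|U_t|^2$ for a.e.\ $t$. We also have $Y_T\cdot X_T=\delta\ge k'|X_T|^2>0$.

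For vectors $a\ne0$ and $a'$, the linear map
\[
A[a,a']u=|a|^{-2}\big((a\cdot u)a'-(a'\cdot u)a+(a\cdot a')u\big)
\]
sends $a$ to $a'$ and satisfies $A[a,a']u\cdot u=(a\cdot a')|u|^2/|a|^2$. Define
\[
F^\sharp(t,u,\nu)=A[U_t,\eta_t]u+\ell_t(\nu)p_t,\qquad g(\cdot,\mu)=A[X_T,Y_T].
\]
These are bounded linear maps that satisfy \eqref{strong} and \textbf{(P)}. They have the required constants in the measure, and $U$ solves the system.
\end{proof}

When $C_h=C_b=C_\Sigma=C$, part (i) covers $C<2(\sqrt3-\sqrt2)k$ and $C_g\le k'$. By comparison, \cite[Theorem 2.2]{CDH} requires both $C$ and $C_g$ to be less than $\min\{(\sqrt3-1)k',k/\sqrt3\}$. We leave aside the single case $(C_*,C_g)=(k,k')$. If we truncate the mean in the first example, as in \cite{CD1}, small multiples of its solution remain solutions. So uniqueness can fail in Theorem \ref{main}.

We now turn to the structural assumptions.

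\begin{Proposition}\label{counter}
For every $T>0$ there are two systems with no solution that satisfy Assumptions \ref{A}, \textbf{(H1)} and \textbf{(E)}. In both, the interaction is bounded and Lipschitz in the measure, with values in $L^2$.
\begin{itemize}
\item[(i)] The first is deterministic and satisfies \textbf{(P)}, except that $\sigma$ depends on the law of $Z$.
\item[(ii)] In the second, only $g$ depends on the measure. Hence \textbf{(P)} and \textbf{(C)} cannot both be omitted.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Let $r_j=4^{-j}$ and $J=[-1,2\pi+1]$, and let $\varsigma(s)$ be the distance from $s$ to $4\pi\mathbb Z$. (In this proof $\pi$ is the number.) Take a Lipschitz function $\chi$ with values in $[0,1]$, equal to $1$ on $[\frac34,1]$ and supported in $[\frac12,\frac32]$. For $p\in\mathbb C$ put
\[
\phi(t,p)=\sum_{j\ge1}\chi(|p|/r_j)\Big(\varsigma(t/r_j^2)+\sin\big(\varsigma(t/r_j^2)-\arg p\big)\Big),\qquad\phi(t,0)=0 .
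\]
The terms have disjoint supports, so $\phi$ takes values in $J$ and its derivatives are $O(|p|^{-2})$. Hence $(|p|^2\wedge1)\phi$ is Lipschitz.

Take $n=m=3$, $G=I$ and $\xi=0$. For a measure $\nu$, let $p\in\mathbb C$ be the mean of $x^1+ix^2$. Let $\zeta$ be the projection on $J$ of the mean of $z^{3,1}/(1+T-t)$. Define
\[
h=x,\qquad g=x,\qquad b=(\cos\zeta,\sin\zeta,0),\qquad\sigma^{3,1}=\zeta+(|p|^2\wedge1)\big(\phi(t,p)-\zeta\big),
\]
and let the other entries of $\Sigma$ vanish. These coefficients have the stated properties, with $\varepsilon=0$ and $k'=1$.

Suppose that there is a solution. Then $X^3$ is a martingale and $Y_t^3=(1+T-t)X_t^3$, so $Z^{3,1}_t=(1+T-t)\sigma^{3,1}_t$. Since $\sigma_t^{3,1}$ is deterministic and belongs to $J$, we get $\zeta_t=\sigma_t^{3,1}$. Thus, for a.e.\ $t$,
\[
\dot p_t=e^{i\zeta_t},\qquad\zeta_t=\phi(t,p_t)\ \text{ if }p_t\ne0 .
\]
The path $p$ starts from $0$ with speed $1$. For all large $j$, it therefore reaches the circle of radius $r_j$ at a first time $t_j\ge r_j$. Write $p_{t_j}=r_je^{i\vartheta}$ and $s_j=t_j-4\pi r_j^2$. On $[s_j,t_j]$ we have $|p_t|/r_j\in[\frac34,1]$ and $\arg p_t=\vartheta+O(r_j)$. On this interval, $\varsigma(t/r_j^2)$ is uniformly distributed over $[0,2\pi]$. Hence
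\[
r_j-\operatorname{Re}(e^{-i\vartheta}p_{s_j})=\int_{s_j}^{t_j}\cos(\zeta_t-\vartheta)\,dt=2r_j^2\int_0^{2\pi}\cos(a+\sin a)\,da+O(r_j^3).
\]
The last integral equals $-\int_0^{2\pi}\sin a\,\sin(\sin a)\,da<0$. So $|p_{s_j}|>r_j$ for large $j$, which contradicts the definition of $t_j$.

(ii) We adapt Kakutani's fixed point free map of a Hilbert ball. For $\mu\in\Mc(\R)$, let $q_\mu\in L^2(0,1)$ be the nonincreasing function that has the law of $|x|$ under $\mu$. The map $\mu\mapsto q_\mu$ is $1$-Lipschitz. Let $(\mathcal Jq)(s)=\sqrt2\,q(2s)\one_{s<1/2}$, which defines an isometry of $L^2(0,1)$, and put
\[
\phi_\mu=(1-|\mu|_2)^++\frac{\mathcal Jq_\mu}{1\vee|\mu|_2}.
\]
This function is nonnegative and nonincreasing, and $\mu\mapsto\phi_\mu$ is bounded and Lipschitz in $L^2(0,1)$. Let $\iota$ be a uniform sign and $\upsilon$ an independent uniform variable on $(0,1)$, both functions of $W$. Take $n=m=1$, $G=1$, $\xi=0$, $h=b=0$, $\Sigma=-v$ and $g(X,\mu)=X-2\iota\phi_\mu(\upsilon)$.

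For a solution, $X+Y$ is constant and equal to $Y_0=0$. Hence $X_T=\iota\phi_\mu(\upsilon)$ with $\mu=\P_{X_T}$, and so $q_\mu=\phi_\mu$. If $|\mu|_2<1$, then $\phi_\mu$ has a larger norm than $\mathcal Jq_\mu$, and thus than $q_\mu$. If $|\mu|_2\ge1$, then $q_\mu$ vanishes outside $(0,2^{-j})$ for every $j$, so $q_\mu=0$. Both cases are impossible.
\end{proof}

\section{Application: Storage problem}\label{s4}

\subsection{Description of the model}

We take the one-region model of \cite{ABM,MMS}, and let the price and the storage costs depend on the distribution of the battery levels. As in the mean-field formulation of \cite{MMS}, no hard capacity constraint is imposed.

Let $(\Fc_t^0)$ be a subfiltration of $(\Fc_t)$, which represents the common noise. The net production of a node is $Q\in\Hc$. That of the rest of the world is an $(\Fc^0_t)$-adapted process $Q^0\in\Hc$. Both may jump. A node chooses a storage rate $\alpha\in\Hc$, and its battery level is $S_t=\xi+\int_0^t\alpha_sds$. Given a price $P\in\Hc$ and a flow of measures $(\mu_t)$, it minimizes
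\[
J(\alpha)=\E\Big[\int_0^T\Big(P_t(\alpha_t-Q_t)+\frac{c_1}2(\alpha_t-Q_t)^2+\frac{c_2}2\alpha_t^2+\ell(S_t,\mu_t)\Big)dt+\gamma(S_T,\mu_T)\Big].
\]
Here $\bar c=c_1+c_2>0$, and we normalize $\ell(0,\cdot)=\gamma(0,\cdot)=0$. Let $p$ be the inverse demand function.

\begin{Definition}
A control $\alpha$ is a \emph{mean field Nash equilibrium} if it minimizes $J$ for the fixed data
\[
\mu_t=\P_{S_t},\qquad P_t=p\big(\E[\alpha_t-Q_t|\Fc^0_t]-Q_t^0,\ \mu_t\big)
\]
that it generates.
\end{Definition}

The law $\mu_t$ is unconditional. It models tariffs set in advance from the forecast distribution of the battery levels. Such a tariff may reward a node for storing when the others do, and then it need not be monotone.

\subsection{Reformulation as a mean-field FBSDE}

\begin{Proposition}
Let $p$, $\partial_s\ell$ and $\partial_s\gamma$ be continuous on $\R\times\Mc(\R)$. Suppose that they are nondecreasing and Lipschitz in the first variable, uniformly in $\mu$, and that $\partial_s\gamma(\cdot,\mu)$ has slope at least $k'>0$. Suppose also that their absolute values at $(0,\mu)$ are at most $C(1+|\mu|_2^\eta)$ for some $\eta\in[0,1)$. Then a mean field Nash equilibrium exists for every $T$.
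\end{Proposition}

\begin{proof}
For a nondecreasing Lipschitz function $\bar p$, consider the operator
\[
\mathcal T_{\bar p}\,\alpha=\bar c\,\alpha+\bar p\big(\E[\alpha-Q_t|\Fc^0_t]-Q^0_t\big)
\]
on $L^2$. It is Lipschitz, and conditioning on $\Fc_t^0$ shows that it is $\bar c$-strongly monotone. It is therefore a bijection of $L^2$, and also of the subspace of $\Fc_t$-measurable variables. Put
\[
a(t,Y,\mu)=\mathcal T_{p(\cdot,\mu)}^{-1}(c_1Q_t-Y).
\]
This map is Borel in $t$, as a limit of Picard iterates. It is Lipschitz in $Y$, and $-a$ is monotone in $Y$. Moreover $\|a(t,0,\mu)\|\le C(\|Q_t\|+\|Q_t^0\|+|p(0,\mu)|)$.

Suppose that $p(\cdot,\mu_j)\to\bar p$ pointwise, and let $\bar a=\mathcal T_{\bar p}^{-1}(c_1Q_t-Y)$. By dominated convergence,
\[
\|a(t,Y,\mu_j)-\bar a\|\le\bar c^{\,-1}\|\mathcal T_{p(\cdot,\mu_j)}\bar a-\mathcal T_{\bar p}\bar a\|\to0 .
\]
So $a$ is continuous in $\mu$ and, by the Arzel\`a--Ascoli theorem, it satisfies \textbf{(C)}(i).

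Consider \textbf{(S)} with $X=S$, $G=1$, $b=a$, $\Sigma=0$, $h=\partial_s\ell$ and $g=\partial_s\gamma$. It satisfies Assumptions \ref{A}, \textbf{(H1)} with $\varepsilon=0$, and \textbf{(C)}. Corollary \ref{sub} provides a solution. The control $\alpha_t=a(t,Y_t,\P_{S_t})$ satisfies the coupling condition
\[
Y_t+P_t+\bar c\,\alpha_t-c_1Q_t=0 .
\]
For any other control $\alpha'$, convexity and It\^o's formula for $Y(S'-S)$ give
\[
J(\alpha')-J(\alpha)\ge\E\int_0^T(Y_t+P_t+\bar c\,\alpha_t-c_1Q_t)(\alpha'_t-\alpha_t)\,dt=0 .\qedhere
\]
\end{proof}

\section{Appendix}

We prove the existence part of Proposition \ref{frozen} by the continuation method of \cite{HP,PW}.

\begin{proof}
\textbf{Step 1.} We find a pair $(F^0,g^0)\in\Cc$ whose system is solvable with arbitrary added sources.

Under \textbf{(H1)}, take $F^0=0$ and $g^0=g$. Then $X$ is explicit, and $(Y,V)$ is given by martingale representation.

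Under \textbf{(H2)}, apply \eqref{mono} with a deterministic $U=(0,y,0)$ and $U'=0$. It gives $k|y|^2\le L|y|\,|G^\top y|$. So $H=kG^\top(GG^\top)^{-1}$ is well defined and has norm at most $L$. Take $F^0(t,U)=(0,-HY,-HV)$ and $g^0=0$. Now $(Y,V)$ is given by martingale representation, and then $X$ is explicit.

\smallskip\noindent\textbf{Step 2.} The pairs $(F^\theta,g^\theta)=\theta(F,g)+(1-\theta)(F^0,g^0)$, $\theta\in[0,1]$, belong to $\Cc$. Suppose that the system of index $\theta$ is solvable with arbitrary sources, and fix sources $(f,\eta)\in\Hc\times L^2$. To $U'\in\BB$, associate the solution of the system of index $\theta$ with sources
\[
f+\delta(F-F^0)(\cdot,U'),\qquad\eta+\delta(g-g^0)(X'_T).
\]
By \eqref{stab}, this map is a contraction of $\BB$ for $0\le\delta\le\delta_0$, where $\delta_0>0$ depends neither on $\theta$ nor on the sources. Its fixed point solves the system of index $\theta+\delta$ with sources $(f,\eta)$. We reach $\theta=1$ in finitely many steps.
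\end{proof}

\end{document}
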